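# Minimax and Polynomial-Time Rates for Homogeneity Pursuit in Functional-Coefficient Models with Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much is gained from homogeneity when the $p$ coefficient functions of a regression with $n$ observations form at most $K$ unknown clusters. We allow any $2\le K\le p\le n$ and assume no separation between clusters. The functions have Hölder smoothness $s\ge 1/2$, the design is sub-Gaussian and well conditioned but otherwise unknown, and the errors are sub-Gaussian with variance proxy $\sigma^2\in[n^{-1/\kappa},n^{1-\kappa}]$ for a fixed $\kappa\in(0,1)$. Up to logarithmic factors, the minimax mean squared error per function is
$$\Big(\frac{\sigma^2K}{np}\Big)^{\frac{2s}{2s+1}}+\Big(\frac Kn\Big)^{2s}+\frac{\sigma^2}{n}+\Big(\frac pn\Big)^{2s+1}.$$
A polynomial-time estimator that does not know $K$ attains this rate plus $\min\{K\sigma^2/n,(\sigma^2/n)^{4s/(4s+1)}\}$, again up to logarithmic factors. When $K\ge\sqrt p\log n$, the bipartite planted clique conjecture implies that no polynomial-time estimator improves on it by more than such factors. The estimator needs no preliminary fit of the individual functions, and works when every smoothing window holds far fewer than $p$ observations.

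*Keywords*: Computational lower bound, Functional-coefficient models, Homogeneity, Minimax rate, Semidefinite programming.

## 1 Introduction

The setting of this paper is the functional-coefficient regression
$$Y_t=\mathbf X_t^\top\boldsymbol\beta_0(U_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
with covariates $\mathbf X_t\in\mathbb R^p$, an index $U_t\in[0,1]$ and unknown functions $\boldsymbol\beta_0=(\beta_1^0,\dots,\beta_p^0)^\top$. The model is homogeneous with at most $K$ clusters if there are a partition $\mathcal C_1^0,\dots,\mathcal C_{K_0}^0$ of $\{1,\dots,p\}$, with $K_0\le K$, and distinct functions $\alpha_k^0$ such that
$$\beta_j^0=\alpha_k^0\quad\text{for all }j\in\mathcal C_k^0.\tag{1.2}$$

Chen, Li, Wei and Zhang (2019) proposed (1.2) as a means of dimension reduction, alongside sparsity (Klopp and Pensky, 2015) and reduced rank (Jiang *et al*, 2013). They cluster preliminary kernel estimates and prove that the partition is recovered. Their theory takes $K_0$ fixed, needs $p=o(n^{2/5})$ or less, and requires the clusters to be further apart than the error of the preliminary estimates. It leaves open the question that motivates the model: by how much does homogeneity reduce the estimation error, and can that reduction be computed?

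We study this question under the loss
$$\mathcal L(\widehat{\boldsymbol\beta},\boldsymbol\beta_0)=\frac1p\int_0^1\|\widehat{\boldsymbol\beta}(u)-\boldsymbol\beta_0(u)\|^2du .$$
For smoothness $s$ and noise level $\sigma$, put
$$r_n=\Big(\frac{\sigma^2K}{np}\Big)^{\frac{2s}{2s+1}}+\Big(\frac Kn\Big)^{2s}+\frac{\sigma^2}{n}+\Big(\frac pn\Big)^{2s+1},\tag{1.3}$$
$$\rho_n=\Big(\frac{\sigma^2}{n}\Big)^{\frac{4s}{4s+1}},\qquad r_n^*=r_n+\min\Big\{\frac{K\sigma^2}{n},\rho_n\Big\}.\tag{1.4}$$
Suppose that $s\ge1/2$, $2\le K\le p\le n$ and $n^{-1/\kappa}\le\sigma^2\le n^{1-\kappa}$, that the errors are sub-Gaussian, and that the design is sub-Gaussian and well conditioned. We prove the following, up to logarithmic factors.

1. The minimax risk is $r_n$.
2. The rate $r_n^*$ is attained in polynomial time, without knowledge of $K$ or of the design distribution.
3. If $K\ge\sqrt p\log n$ and the bipartite planted clique conjecture holds, then $r_n^*$ is the best polynomial-time rate.

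The term $\rho_n$ is the usual rate for one function of smoothness $2s$. So with many clusters, and under the conjecture, an efficient method can at best double the effective smoothness, even where the minimax rate is parametric. On the other hand, the computational cost disappears when $p$ is close to $n$. The table gives three examples with $s=2$ and $\sigma=1$, omitting logarithms.

| $(p,K)$ | Without homogeneity | Minimax | Polynomial time |
|---|---|---|---|
| $(n^{3/4},\,2)$ | $n^{-4/5}$ | $n^{-1}$ | $n^{-1}$ |
| $(n^{3/4},\,n^{1/2})$ | $n^{-4/5}$ | $n^{-1}$ | $n^{-8/9}$, optimal under the conjecture |
| $(n^{9/10},\,n^{1/2})$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Two strands of earlier work are closely related. The first is homogeneity pursuit itself. Ke, Fan and Wu (2015), Wang *et al* (2022) and Behdin *et al* (2026) group constant coefficients. Su, Shi and Phillips (2016) and Vogt and Linton (2017) group panel units, each of which has its own responses.

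The second is the computational theory of clustering. For Gaussian mixtures in dimension $J$ with many components, pairwise distances succeed at squared separation about $\sqrt J$. Even, Giraud and Verzelen (2024) and Carpentier and Verzelen (2026) show that low-degree polynomials fail below this level. Square-root phenomena also arise in batched mixed regression (Kong *et al*, 2020) and graphon estimation (Luo and Gao, 2024). Balancing $\sigma^2\sqrt J/n$ against a squared bias $J^{-2s}$ suggests the exponent in $\rho_n$.

In (1.1), however, the objects to be clustered are seen only through one scalar response. When a window of width $h$ holds $nh\ll p$ observations, the local design is singular and there are no preliminary estimates whose distances could be compared. We deal with this in two steps. First, the difference of two homogeneous coefficient matrices lies in the cut space of a graph. The theorem of Schild, Rao and Srivastava (2018) on electrical flows then places it in a small, tractable convex set, so least squares can be iterated on shrinking copies of that set. Second, errors may concentrate on a few windows. We detect and set aside these windows while refining the resolution, and their total cost matches the term $(p/n)^{2s+1}$ of the lower bound.

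Section 2 describes the estimator and Section 3 states the theorems. Section 4 discusses computation and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Write $\ell=\log n$ and $d=\lceil s\rceil$. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $|P|_1=\sum_{j,k}|P_{jk}|$. A matrix with $p$ rows is *$K$-clustered* if it has at most $K$ distinct rows.

Jain and Vazirani (2001) give a polynomial-time constant-factor approximation for $K$-means. By the triangle inequality, it provides a $K$-clustered matrix $\mathsf{Round}(B)$ such that, for an absolute constant $C$,
$$\|\mathsf{Round}(B)-B'\|\le C\|B-B'\|\quad\text{for every $K$-clustered }B'.\tag{2.1}$$
The method uses $s$, $\sigma$ and the Hölder radius $L$. Until Section 2.4 it also uses $K$.

### 2.1 Convex relaxation of the homogeneity structure

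For two labellings $z,z':\{1,\dots,p\}\to\{1,\dots,K\}$, let $P_{z,z'}$ be the orthogonal projection onto the space of vectors $(a_{z(j)}-a'_{z'(j)})_{j\le p}$, where $a,a'\in\mathbb R^K$. The method has two versions, each specified by a convex set $\mathcal P$ and a function $\Gamma$.

* *Exhaustive version:* $\mathcal P$ is the convex hull of all the $P_{z,z'}$, and $\Gamma(M)=KM+p$.
* *Semidefinite version:* $\mathcal P=\{P:0\preceq P\preceq\mathbf I,\ \mathrm{tr}P\le2K,\ |P|_1\le p\ell^3\}$, and $\Gamma(M)=KM+p\min\{\sqrt M,K\}$.

In either version define
$$\mathcal D=\Big\{D\in\mathbb R^{p\times dM}:\begin{pmatrix}P&D\\D^\top&Q\end{pmatrix}\succeq0\ \text{ for some }P\in\mathcal P\text{ and some }Q\text{ with }\mathrm{tr}\,Q\le1\Big\}.\tag{2.2}$$
This set is convex, compact and symmetric. Its form follows the cluster norm of Jacob, Bach and Vert (2008), and the constraints on $P$ resemble those of Peng and Wei (2007) and d'Aspremont *et al* (2007). What matters here is that $\mathcal D$ contains all normalised *differences* of $K$-clustered matrices (Proposition 1).

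### 2.2 Iterated local least squares

A *bin* is a dyadic subinterval $I$ of $[0,1]$. If $I$ has length $h$, let $\mathbf b_I(u)\in\mathbb R^d$ list the Legendre polynomials of degree less than $d$, orthonormal for $du/h$ on $I$. A matrix $B_I\in\mathbb R^{p\times d}$ represents the function $B_I\mathbf b_I(u)$. For $U_t\in I$, put $Z_t=\mathbf X_t\mathbf b_I(U_t)^\top$. Set
$$w_h=\sigma^2+ph^{2s},\qquad v_h=\ell^6w_h,\qquad N_h=\lceil nh/\ell^4\rceil .$$

Split the sample into batches of size $\lfloor n/\ell^3\rfloor$. Whenever a batch is used at resolution $h$, only its first $N_h$ observations in each bin are kept. If some bin has too few, the method returns zero.

The basic step takes a batch, a set of $M$ bins of length $h$, and a pilot matrix $\tilde B=(\tilde B_I)\in\mathbb R^{p\times dM}$ with one block per bin. For $U_t\in I$, we write $\langle Z_t,B\rangle$ for $\langle Z_t,B_I\rangle$. Define
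$$\eta^2=\ell^6v_h\Gamma(M)/N_h+\ell^2Mph^{2s}.\tag{2.3}$$

1. *Set $\widehat B=\tilde B$. Let $R$ be the smallest number $2^i\eta$, with integer $i\ge0$, that is at least $\ell\sqrt{Mv_h}$.*
2. *Put $\bar B=\mathsf{Round}(\widehat B)$. Replace $\widehat B$ by a minimiser of $\sum_t(Y_t-\langle Z_t,B\rangle)^2$ subject to*
$$B\in\bar B+R\,\mathcal D,\qquad\max_I\|B_I-\tilde B_I\|^2\le v_h.\tag{2.4}$$
*If (2.4) is infeasible, leave $\widehat B$ unchanged.*
3. *If $R=\eta$, return $\widehat B$. Otherwise halve $R$ and go to step 2.*

### 2.3 Coarse-to-fine estimation

Let $\tau_n=r_n$ in the exhaustive version and $\tau_n=r_n^*$ in the semidefinite version. Let $h_0$ be the smallest number $2^{-i}$, with integer $i\ge0$, that is at least $\ell^{17}\tau_n^{1/(2s)}$. If there is none, return zero. Otherwise begin with the single active bin $[0,1]$ and pilot zero. For $h=1,1/2,\dots,2h_0$, proceed as follows.

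1. *Apply the basic step, with a new batch, to the active bins of length $h$ that have not yet been accepted.*
2. *With another new batch, accept each such bin $I$ for which $\max_{t:U_t\in I}(Y_t-\langle Z_t,\widehat B_I\rangle)^2\le\ell^4w_h$.*
3. *Perform steps 1 and 2 a total of $\lceil\log_2n\rceil+1$ times, keeping the same pilots. Then freeze the bins that were never accepted: their pilots become their final estimates.*
4. *The two halves of each accepted bin become active, with the accepted polynomial as their pilot.*

At resolution $h_0$, apply the basic step once to all active bins, with a new batch. Together with the frozen bins, this gives $p$ piecewise polynomials. Expand them in an orthonormal basis of $L_2[0,1]$ and apply $\mathsf{Round}$ to their coefficients. Call the result $\widehat{\boldsymbol\beta}_K$. The procedure uses $O(\ell^2)$ batches, so enough are available.

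### 2.4 Unknown number of clusters

We use the method of Lepski (1991). Let $\lambda(K)=\ell^{34s+24}r_n^*$, which is increasing in $K$. Compute the semidefinite estimators $\widehat{\boldsymbol\beta}_2,\dots,\widehat{\boldsymbol\beta}_p$, and set
$$\widehat K=\min\big\{K':\ \mathcal L(\widehat{\boldsymbol\beta}_{K'},\widehat{\boldsymbol\beta}_{K''})\le4\lambda(K'')\text{ for all }K''\ge K'\big\}.\tag{2.5}$$
The final estimator $\widehat{\boldsymbol\beta}$ is $\widehat{\boldsymbol\beta}_{\widehat K}$ with its values truncated to $[-L,L]$. Its distinct components define an estimated partition $\widehat{\mathcal C}$.

## 3 Asymptotic theorems

The constants $s\ge1/2$, $L>0$, $C_0\ge3$ and $\kappa\in(0,1)$ are fixed. The quantities $p$, $K$ and $\sigma$ may depend on $n$.

**Assumption 1.** *Each $\alpha_k^0$ belongs to the class $\mathcal H$ of functions $f$ on $[0,1]$ with $|f|\le L$ and $|f^{(d-1)}(u)-f^{(d-1)}(u')|\le L|u-u'|^{s-d+1}$.*

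**Assumption 2.** *The triples $(U_t,\mathbf X_t,\varepsilon_t)$ are i.i.d. and satisfy the following.*

**(i)** *The density of $U_t$ lies between $1/C_0$ and $C_0$.*

**(ii)** *For each unit vector $x$, $\mathsf E[(x^\top\mathbf X_t)^2|U_t]\ge1/C_0$ and $\mathsf E[\exp\{(x^\top\mathbf X_t)^2/C_0^2\}|U_t]\le2$.*

**(iii)** *$\mathsf E[\varepsilon_t|U_t,\mathbf X_t]=0$ and $\mathsf E[\exp\{\varepsilon_t^2/(4\sigma^2)\}|U_t,\mathbf X_t]\le2$.*

**Assumption 3.** *$2\le K\le p\le n$ and $n^{-1/\kappa}\le\sigma^2\le n^{1-\kappa}$.*

Let $\mathcal M(K)$ be the set of distributions satisfying (1.1), (1.2) and Assumptions 1 and 2. We call the design *standard* if $U_t$ is uniform, $\mathbf X_t\sim N(0,\mathbf I)$ and $\varepsilon_t\sim N(0,\sigma^2)$, all independent.

**Remark 1.** The tail conditions are stronger than the moment conditions of Chen *et al* (2019). In exchange, nothing is assumed about the separation or the sizes of the clusters. The matrix $\mathsf E[\mathbf X_t\mathbf X_t^\top|U_t=u]$ need not be continuous in $u$, and the errors may be heteroskedastic.

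**Theorem 1.** *Under Assumption 3, for all large $n$,*
$$\ell^{-2s-2}\,r_n\le\inf_{\tilde{\boldsymbol\beta}}\sup_{\mathcal M(K)}\mathsf E\,\mathcal L(\tilde{\boldsymbol\beta},\boldsymbol\beta_0)\le\ell^{34s+25}\,r_n.\tag{3.1}$$
*The lower bound already holds under the standard design.*

**Remark 2.** The first two terms of $r_n$ are unavoidable even when the partition is known. The other two come from the unknown labels. The last term arises when the clusters differ only on an interval containing about $p/\ell$ observations. Taking $K=p$ gives the rate without homogeneity, $(\sigma^2/n)^{2s/(2s+1)}+(p/n)^{2s}$.

To assess the estimated partition, define the separation and the purity by
$$\delta^2=\min_{k\ne k'}\int_0^1(\alpha_k^0-\alpha_{k'}^0)^2du,\qquad\mathsf{Purity}=\frac1p\sum_{\widehat C\in\widehat{\mathcal C}}\max_k|\widehat C\cap\mathcal C_k^0|.$$

**Theorem 2.** *The estimator of Section 2.4 is computable in polynomial time. Under Assumption 3, for all large $n$ and every distribution in $\mathcal M(K)$, we have $\mathsf P(\widehat K\le K)\ge1-n^{-2s-2}$ and*
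$$\mathsf E\,\mathcal L(\widehat{\boldsymbol\beta},\boldsymbol\beta_0)\le\ell^{34s+25}r_n^*,\qquad\mathsf E(1-\mathsf{Purity})\le4\ell^{34s+25}r_n^*/\delta^2.\tag{3.2}$$

**Remark 3.** The estimator is minimax up to logarithmic factors when $K$ is at most a power of $\ell$. The same holds for every $K$ once $p\ge n\rho_n^{1/(2s+1)}$. Neither statement depends on a conjecture.

The converse rests on the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3). Under $H_0$, the entries of $A\in\{0,1\}^{p_1\times J}$ are independent fair bits. Under $H_1$, uniformly random sets $S$ of $m$ rows and $T$ of $k$ columns are drawn, and the entries in $S\times T$ are then set to one.

**Assumption 4.** *Whenever $p_1$ and $J$ lie between positive powers of $n$, $m=o(\sqrt{p_1})$ and $k=o(\sqrt J)$, the two error probabilities of every randomised polynomial-time test of $H_0$ against $H_1$ sum to more than $1/2$ for all large $n$.*

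**Theorem 3.** *Suppose that Assumptions 3 and 4 hold and that $K\ge\sqrt p\,\ell$.*

**(i)** *For every randomised polynomial-time estimator $\tilde{\boldsymbol\beta}$ and all large $n$,*
$$\sup_{\mathcal M(K)}\mathsf E\,\mathcal L(\tilde{\boldsymbol\beta},\boldsymbol\beta_0)\ge\ell^{-2s-5}r_n^*.\tag{3.3}$$

**(ii)** *Suppose also that $\rho_n>r_n$. For every randomised polynomial-time procedure that returns at most $K$ clusters, and all large $n$, some distribution in $\mathcal M(K)$ has $\delta^2\ge\rho_n/\ell^4$ and $\mathsf E\,\mathsf{Purity}<0.99$.*

*If $p\le n\rho_n^{1/(2s)}$, both statements hold under the standard design.*

**Remark 4.** In the regime of part (ii) we have $r_n^*\le2\rho_n$. Theorems 2 and 3 then locate the polynomial-time threshold for purity tending to one at $\delta^2=\rho_n$, up to logarithmic factors. The hard instances consist of one large cluster with zero coefficient and many small clusters of equal size.

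## 4 Computational issues in the estimation procedure

Each basic step makes $O(\ell)$ passes. In the semidefinite version, each pass calls $\mathsf{Round}$ once and minimises a convex quadratic subject to semidefinite and norm constraints of polynomial size. There are $O(\ell^2)$ basic steps for each of at most $n$ values of $K$, so the total running time is polynomial.

We work in the usual model with real arithmetic and Gaussian sampling, and treat the convex programs as solved exactly. The proofs use only that $\widehat B$ is feasible and fits at least as well as the target matrix, so a sufficiently small inverse-polynomial tolerance does not affect the bounds.

In Theorem 3, an estimator is polynomial-time if $\tilde{\boldsymbol\beta}(u)$ can be computed in polynomial time from the data, $u$ and a random seed. The sequences $p$, $K$ and $\sigma$ are taken to be computable in time polynomial in $n$.

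The powers of $\ell$ were chosen to absorb unknown constants and have not been optimised. We make no claim about finite-sample performance with these choices.

## 5 Conclusion

Under Assumptions 1–3, we have found the minimax risk of homogeneity pursuit up to logarithmic factors, for any number of clusters and any $p\le n$. We have also found the best polynomial-time risk in three cases: unconditionally when $K$ is polylogarithmic or $\rho_n\le r_n$, and under the bipartite planted clique conjecture when $K\ge\sqrt p\log n$.

For the remaining intermediate values of $K$, we show only that the polynomial-time risk lies between $r_n$ and $r_n^*$. The corresponding question for Gaussian mixtures with arbitrary centres is itself open (Carpentier and Verzelen, 2026).

## Appendix: Proofs of the asymptotic theorems

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $s,L,C_0,\kappa$. Put $q=\lceil(2s+5)\ell\rceil$. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable and $\|\cdot\|_{\psi_2}$ for its sub-Gaussian norm. Standard sub-Gaussian, Bernstein and net bounds are used as in Vershynin (2018, Chapters 2 and 4).

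Four propositions come before the proofs of the theorems. Each covers both versions of the method.

**Proposition 1.** *If $B,B'\in\mathbb R^{p\times dM}$ are $K$-clustered, then $B-B'\in\|B-B'\|\,\mathcal D$. Moreover, for every matrix $G$ of the same size,*
$$\sup_{D\in\mathcal D}\langle G,D\rangle^2\le\Psi(G):=\sup_{P\in\mathcal P}\langle P,GG^\top\rangle.\tag{A.1}$$

**Proof.** We use Theorem 1.5 of Schild, Rao and Srivastava (2018). Consider a weighted graph on $V$ vertices, with edge weights $c_e$, signed incidence vectors $b_e$ and Laplacian $\Lambda=\sum_ec_eb_eb_e^\top$. Their theorem states that the matrix with entries $\sqrt{c_ec_f}\,|b_e^\top\Lambda^+b_f|$ has operator norm $O(\log^2V)$. For a disconnected graph it is applied to each component.

Let $z,z'$ label the rows of $B,B'$. Form a bipartite multigraph with $K$ vertices on each side, in which edge $j$ joins $z(j)$ to $z'(j)$. If $E$ is its $p\times2K$ signed incidence matrix, then $P:=P_{z,z'}=E(E^\top E)^+E^\top$, which has rank at most $2K$.

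Merge parallel edges and let $c_e$ be their multiplicities. Then $\Lambda=E^\top E$ and $\sum_ec_e=p$. Applying the cited theorem to the vector $(\sqrt{c_e})$ gives
$$|P|_1=\sum_{e,f}c_ec_f|b_e^\top\Lambda^+b_f|\le Cp\log^2(2K)\le p\ell^3.$$
Hence $P\in\mathcal P$ in both versions.

The matrix $D=B-B'$ satisfies $PD=D$. Therefore
$$\begin{pmatrix}P&D\\D^\top&D^\top D\end{pmatrix}=\begin{pmatrix}P\\D^\top\end{pmatrix}\begin{pmatrix}P&D\end{pmatrix}\succeq0,$$
and the first claim follows by rescaling $D$.

For $D\in\mathcal D$, positive semidefiniteness in (2.2) gives $|G_i^\top D_i|\le(G_i^\top PG_i)^{1/2}Q_{ii}^{1/2}$ for each column $i$. Summing over $i$ and using the Cauchy–Schwarz inequality proves (A.1). □

**Proposition 2.** *Let $G$ consist of $M$ independent centred blocks $G_I\in\mathbb R^{p\times d}$ such that $\|\langle G_I,D\rangle\|_{\psi_2}\le C\|D\|$ for all $D$. Then $\|\Psi(G)\|_q\le C\ell^4\Gamma(M)$.*

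**Proof.** By independence, $G$ is a sub-Gaussian vector in $\mathbb R^{p\times dM}$ with norm at most $C$.

Consider the exhaustive version. For each of the at most $K^{2p}$ projections $P$, the matrix $PG$ lies in a fixed subspace of dimension at most $2KdM$. A net bound gives $\mathsf P\{\|PG\|^2>C(KM+x)\}\le2e^{-x}$. A union bound then yields $\|\Psi(G)\|_q\le C(KM+p\log K+q)$.

In the semidefinite version, every $P\in\mathcal P$ satisfies
$$\langle P,GG^\top\rangle\le2K\|\mathsf EGG^\top\|_{\rm op}+p\ell^3\max_{j,k}|(GG^\top-\mathsf EGG^\top)_{jk}|.$$
The operator norm is at most $CM$. Each entry in the maximum is a sum of $M$ independent centred sub-exponential variables, so its $L_q$ norm is at most $Cq\sqrt M$. Taking the maximum costs a factor $p^{2/q}\le C$. Thus $\|\Psi(G)\|_q\le C(KM+\ell^4p\sqrt M)$.

We also have $\Psi(G)\le2K\|G\|_{\rm op}^2$, whose $L_q$ norm is at most $CK(p+M+q)$ by a net bound. The smaller of the two bounds proves the claim. □

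For a bin $I$ of length $h$, let $B_I^0$ represent the Taylor polynomial of $\boldsymbol\beta_0$ of degree $d-1$ at the left endpoint of $I$. Any concatenation $B^0=(B_I^0)$ is $K$-clustered, and
$$\sup_{u\in I}\|\boldsymbol\beta_0(u)-B_I^0\mathbf b_I(u)\|\le L\sqrt p\,h^s.\tag{A.2}$$
Write $Y_t=\langle Z_t,B_I^0\rangle+e_t+\varepsilon_t$. Conditionally on $U_t\in I$, Assumption 2 gives, for every $D\in\mathbb R^{p\times d}$,
$$\mathsf E\langle Z_t,D\rangle^2\ge c\|D\|^2,\qquad\|\langle Z_t,D\rangle\|_{\psi_2}\le C\|D\|,\qquad\|e_t\|_{\psi_2}\le C\sqrt p\,h^s.\tag{A.3}$$

Whenever a batch is used, we condition on all earlier batches and on which bin each of its observations falls in. The active bins and pilots are then fixed, and the retained observations are independent and satisfy (A.3).

**Proposition 3.** *Suppose that $\max_I\|\tilde B_I-B_I^0\|^2\le v_h$. With probability at least $1-n^{-2s-4}$, the output of the basic step satisfies*
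$$\|\widehat B-B^0\|^2\le\min\{\eta^2,4Mv_h\}.$$

**Proof.** Abbreviate $v=v_h$, $N=N_h$ and $\Gamma=\Gamma(M)$. The bound $4Mv$ follows from the second constraint in (2.4).

*Bounds on the empirical processes.* Let $\xi_t$ be independent random signs and put $G_I=N^{-1/2}\sum_{t:U_t\in I}\xi_tZ_t$. By Propositions 1 and 2,
$$\Big\|\sup_{D\in\mathcal D}\Big|\sum_t\xi_t\langle Z_t,D\rangle\Big|\Big\|_{2q}\le C\sqrt{N\ell^4\Gamma}.\tag{A.4}$$

Following the truncation argument of Mendelson (2015), let $g(x)=\min\{x^2,C_1^2v\}$. This function is $2C_1\sqrt v$-Lipschitz, vanishes at zero, and satisfies $g(x)\ge x^2-x^4/(C_1^2v)$. For a sufficiently large constant $C_1$, (A.3) therefore gives
$$\frac1N\sum_t\mathsf Eg(\langle Z_t,D\rangle)\ge c\|D\|^2\quad\text{whenever }\max_I\|D_I\|^2\le4v.\tag{A.5}$$

For a fixed radius $R$, define
$$\Delta_1=\sup_{D\in2R\mathcal D}\frac1N\Big|\sum_t\{g(\langle Z_t,D\rangle)-\mathsf Eg(\langle Z_t,D\rangle)\}\Big|,\qquad\Delta_2=\sup_{D\in2R\mathcal D}\frac1N\Big|\sum_t\varepsilon_t\langle Z_t,D\rangle\Big|.$$
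We bound their $L_q$ norms by symmetrisation and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.4 and 4.12). For $\Delta_1$, contraction removes $g$ at the cost of a factor $C\sqrt v$. For $\Delta_2$, conditional contraction removes the multipliers at the cost of $\max_t|\varepsilon_t|$. We then apply the Cauchy–Schwarz inequality and $\|\max_t|\varepsilon_t|\|_{2q}\le C\sigma\sqrt\ell$.

Since $v\ge\sigma^2$, (A.4) yields $\|\Delta_1+\Delta_2\|_q\le CR\sqrt{\ell^5v\Gamma/N}$. There are $O(\ell)$ radii, all determined in advance. By Markov's inequality and (A.3), with probability at least $1-n^{-2s-4}$ we have, for all these radii,
$$\Delta_1+\Delta_2\le CR\eta/\sqrt\ell,\qquad\frac1N\sum_te_t^2\le C\ell Mph^{2s}\le C\eta^2/\ell.\tag{A.6}$$

*The iteration.* On this event, we show by induction that $\|\bar B-B^0\|\le R$ at every pass. At the first pass, (2.1) gives $\|\bar B-B^0\|\le C\sqrt{Mv}\le R$.

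Suppose the claim holds at some pass. By Proposition 1, $B^0$ satisfies (2.4). Hence $D=\widehat B-B^0$ lies in $2R\mathcal D$ and has $\max_I\|D_I\|^2\le4v$. Comparing the residual sums of squares at $\widehat B$ and $B^0$ gives
$$\sum_t\langle Z_t,D\rangle^2\le2\sum_t(\varepsilon_t+e_t)\langle Z_t,D\rangle,$$
and therefore
$$\frac1N\sum_t\langle Z_t,D\rangle^2\le4\Delta_2+\frac4N\sum_te_t^2.$$
By (A.5), the left side is at least $c\|D\|^2-\Delta_1$. As $R\ge\eta$, (A.6) implies $\|D\|^2\le CR^2/\sqrt\ell$.

By (2.1), the next rounded matrix is within $R/2$ of $B^0$, which completes the induction. At the last pass $R=\eta$, so $\|D\|\le\eta$. □

**Proposition 4.** *Under Assumption 3, for every distribution in $\mathcal M(K)$, we have $\mathcal L(\widehat{\boldsymbol\beta}_K,\boldsymbol\beta_0)\le\ell^{34s+24}\tau_n$ with probability at least $1-n^{-2s-3}$.*

**Proof.** If $h_0$ does not exist, then $\tau_n>\ell^{-34s}$ and the zero estimator suffices. Otherwise $h_0\ge\ell^{17}K/n$, so $N_h\ge\ell^{13}$ at every resolution. By Chernoff's bound, all bins of all batches contain enough observations, except with probability $e^{-c\ell^2}$.

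*The acceptance test.* Let $D_I=\widehat B_I-B_I^0$, which is independent of the batch used for testing.

If $\|D_I\|^2\le4\ell^2w_h$, each residual has sub-Gaussian norm at most $C\ell\sqrt{w_h}$. The bin is then accepted except with probability $e^{-c\ell^2}$.

If $\|D_I\|^2>\ell^5w_h$, then (A.3) and the Paley–Zygmund inequality give $\mathsf P(|\langle Z_t,D_I\rangle|\ge c\|D_I\|)\ge c$. Also $|e_t+\varepsilon_t|\le\ell\sqrt{w_h}$ with probability $1-o(1)$. Each squared residual therefore exceeds $\ell^4w_h$ with probability at least $c/2$. The bin is then rejected except with probability $e^{-cN_h}$.

*Validity of the pilots.* The initial pilot satisfies the hypothesis of Proposition 3, because $\|B^0_{[0,1]}\|^2\le4L^2p$. By the preceding paragraph and (A.2), an accepted polynomial is uniformly within $C(\ell^5w_h)^{1/2}$ of $\boldsymbol\beta_0$ on its bin. On each half $I'$ it therefore satisfies
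$$\|\tilde B_{I'}-B_{I'}^0\|^2\le C\ell^5w_h\le v_{h/2}.$$
By induction and a union bound, with probability at least $1-n^{-2s-3}$ all tests behave as described and Proposition 3 holds for every basic step. We work on this event.

*The number of frozen bins.* Suppose a basic step is applied to $M\ge\ell^{12}\Gamma(M)/N_h$ bins. Then (2.3) gives $\eta^2\le2\ell^2Mw_h$. At least half of the bins have $\|D_I\|^2\le4\ell^2w_h$ and are accepted.

There are at most $n$ bins, and $\Gamma(M)/M$ is non-increasing. So the number $M_h$ of bins frozen at resolution $h$ is either zero or satisfies $M_h<\ell^{12}\Gamma(M_h)/N_h$. In the latter case,
$$hM_h\le\ell^{16}\Gamma(M_h)/n\le\ell^{16}\Gamma(1/h_0)/n.\tag{A.7}$$
In both versions $\Gamma(M)\le KM+p\sqrt M$, and $\ell^{16}K/(nh)\le1/2$. The first inequality in (A.7) thus implies $1\le\sqrt{M_h}\le2\ell^{16}p/(nh)$. In particular $h\le2\ell^{16}p/n$. Because $s\ge1/2$,
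$$M_hh^{2s+1}\le4\ell^{32}(p/n)^2h^{2s-1}\le C\ell^{32s+16}(p/n)^{2s+1}.\tag{A.8}$$

*The total error.* A frozen bin contributes at most $Chv_h=C\ell^6h(\sigma^2+ph^{2s})$ to the integrated squared error. Summing over the $O(\ell)$ resolutions with (A.7) and (A.8), the frozen bins contribute at most
$$C\ell^{23}\sigma^2\Gamma(1/h_0)/n+C\ell^{32s+23}p\,(p/n)^{2s+1}.$$

By Proposition 3 and (A.2), the $M\le1/h_0$ bins that are active at resolution $h_0$ contribute at most $Ch_0\min\{\eta^2,Mv_{h_0}\}+Cph_0^{2s}$. Use the first term of the minimum when $\sigma^2\ge ph_0^{2s}$, and the second otherwise. This bounds their contribution by
$$C\ell^{16}\sigma^2\Gamma(1/h_0)/n+C\ell^6ph_0^{2s}.$$

The final rounding costs a constant factor. Indeed, the projection of $\boldsymbol\beta_0$ onto the piecewise polynomials is $K$-clustered, so (2.1) applies. We obtain
$$\mathcal L(\widehat{\boldsymbol\beta}_K,\boldsymbol\beta_0)\le C\Big\{\ell^{23}\frac{\sigma^2\Gamma(1/h_0)}{np}+\ell^6h_0^{2s}+\ell^{32s+23}\Big(\frac pn\Big)^{2s+1}\Big\}.\tag{A.9}$$

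It remains to bound the first two terms. We have $h_0^{2s}\le C\ell^{34s}\tau_n$. Since $h_0\ge\{\sigma^2K/(np)\}^{1/(2s+1)}$, we also have $\sigma^2K/(nph_0)\le r_n$. The rest of $\sigma^2\Gamma(1/h_0)/(np)$ equals $\sigma^2/n$ in the exhaustive version, and $(\sigma^2/n)\min\{h_0^{-1/2},K\}$ in the semidefinite version.

If $K\sigma^2/n\le\rho_n$, the latter quantity is at most $K\sigma^2/n\le r_n^*$. Otherwise $r_n^*\ge\rho_n$, so $h_0\ge\rho_n^{1/(2s)}$ and it is at most $\rho_n\le r_n^*$. Hence (A.9) is at most $C\ell^{34s+23}\tau_n$. □

For the lower bounds, fix a non-zero smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Take a sum of disjoint bumps of width $w\le1$, each a rescaled copy of $\psi$. This sum belongs to $\mathcal H$ if all its amplitudes are at most $cw^s$ in absolute value, as follows by interpolating between the bounds on its derivatives of orders $d-1$ and $d$. The same holds if the shapes vary within a family with the same support and uniformly bounded derivatives up to order $d$.

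**Proof of Theorem 1.** For the upper bound, truncate the exhaustive estimator to $[-L,L]$. Its loss is then always at most $4L^2$. Apply Proposition 4 and note that $r_n\ge n^{-2s-1}$.

For the lower bound, take the standard design. Let $\boldsymbol\beta_0=\sum_{i=1}^F\theta_i\mathbf g_i$, where the $\theta_i$ are independent random signs and the functions $\mathbf g_i:[0,1]\to\mathbb R^p$ are orthogonal in $L_2$. Given the design and $\theta$, the responses are independent. The Gaussian entropy bound and Jensen's inequality therefore bound the mutual information between $\theta$ and the data by
$$\mathcal I=\frac n2\int_0^1\log\Big\{1+\sigma^{-2}\sum_i\|\mathbf g_i(u)\|^2\Big\}du.$$
By Pinsker's inequality and the independence of the signs, $\sum_i\mathsf E\{\mathsf E(\theta_i|\text{data})^2\}\le2\mathcal I$. Hence, if $\mathcal I\le F/4$, the Bayes risk is at least
$$\frac F{2p}\min_i\int_0^1\|\mathbf g_i(u)\|^2du.\tag{A.10}$$
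Note that $\log(1+p/\sigma^2)\le C\ell$ by Assumption 3.

*Unknown labels.* Let $F=p$, and let $\mathbf g_j(u)$ be $a\psi(u/w)$ times the $j$-th coordinate vector. There are at most two clusters, and $\mathcal I\le(nw/2)\log(1+pa^2/\sigma^2)$. The condition $\mathcal I\le p/4$ holds for $w=1$, $a=c\sigma/\sqrt n$. It also holds for $w=cp/(n\ell)$, $a=cw^s$. By (A.10) the risk is at least $ca^2w$, which gives the bounds $c\sigma^2/n$ and $c\{p/(n\ell)\}^{2s+1}$.

*Unknown functions.* Fix $K$ clusters, each of size at least $p/(2K)$. For $k\le K$ and $l\le J$, let $\mathbf g_{kl}(u)=a\psi(Ju-l+1)\mathbf 1_{\mathcal C_k^0}$, with $a=cJ^{-s}$. Then $F=KJ$ and $\mathcal I\le(n/2)\log(1+pa^2/\sigma^2)$. The condition $\mathcal I\le F/4$ holds for
$$J=\Big\lceil C\min\Big\{\frac{n\ell}K,\Big(\frac{np}{K\sigma^2}\Big)^{1/(2s+1)}\Big\}\Big\rceil.$$
Now (A.10) gives a risk of at least $cJ^{-2s}$. This accounts for the first two terms of $r_n$, up to a factor $C\ell^{2s}$. The largest of the four bounds proves (3.1). □

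**Proof of Theorem 2.** The running time was established in Section 4. Since $\mathcal M(K)\subset\mathcal M(K')$ for $K'\ge K$, Proposition 4 shows that, with probability at least $1-n^{-2s-2}$,
$$\mathcal L(\widehat{\boldsymbol\beta}_{K'},\boldsymbol\beta_0)\le\lambda(K')\quad\text{for all }K'\ge K.$$
On this event $K$ satisfies the condition in (2.5), so $\widehat K\le K$. The triangle inequality then gives $\mathcal L(\widehat{\boldsymbol\beta}_{\widehat K},\boldsymbol\beta_0)\le9\lambda(K)$. Truncation cannot increase the loss and bounds it by $4L^2$. This proves the first inequality in (3.2).

Assign to each estimated cluster the true function nearest to its estimated function. Any member of that cluster with a different true function has $L_2$ error at least $\delta/2$. Hence
$$1-\mathsf{Purity}\le4\mathcal L(\widehat{\boldsymbol\beta},\boldsymbol\beta_0)/\delta^2,\tag{A.11}$$
which proves the second inequality. □

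**Proof of Theorem 3.** If $\rho_n\le r_n$, then $r_n^*\le2r_n$ and (i) follows from Theorem 1. Assume from now on that $\rho_n>r_n$.

Put $J_0=\rho_n^{-1/(2s)}$ and $J=\lceil J_0\rceil$. Then $\rho_n=\sigma^2\sqrt{J_0}/n$, and $J_0\ge n^c$ by Assumption 3. Comparing $\rho_n$ with the first, second and fourth terms of $r_n$ gives
$$K<p/\sqrt{J_0},\qquad K<n/J_0,\qquad p/n<J_0^{-2s/(2s+1)}\le J_0^{-1/2}.$$
Together with $K\ge\sqrt p\,\ell$, these imply
$$p\ge n^c,\qquad K\le p/\ell^3,\qquad n/J\ge n^c,\qquad p\rho_n\le\sigma^2.\tag{A.12}$$
Set
$$m=\lceil\sqrt p/\ell\rceil,\qquad k=\lfloor\sqrt J/\ell\rfloor,\qquad K_*=\lfloor p/(2m)\rfloor,\qquad p_1=p-K_*m.$$
Then $K_*+2\le K$ and $(K_*+1)m\ge p/2$, and Assumption 4 applies to $(p_1,J,m,k)$. We convert an instance $A$ of that testing problem into a sample from (1.1).

*Step 1: a Gaussian matrix with one cluster.* This step uses the devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $f$ be the standard normal density and $\mu=1/\ell$. Let $f_1$ be the $N(\mu,1)$ density conditioned on $[-\ell/2,\ell/2]$. Then $f_1\le2f$, so $f_0=2f-f_1$ is a density.

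Replace each entry $A_{jl}$ by an independent draw from $f_{A_{jl}}$, obtained by rejection sampling. A fair bit becomes $N(0,1)$. A planted bit becomes $N(\mu,1)$ up to total variation $e^{-c\ell^2}$.

Multiply the resulting matrix on the right by a uniformly random orthogonal matrix. Under $H_1$, up to total variation $o(1)$, the rows in $S$ now share a mean that is uniform on the sphere of radius $\mu\sqrt k$ in $\mathbb R^J$. The other rows have mean zero, and the noise is standard Gaussian and independent of the means.

*Step 2: many exchangeable clusters.* Append $K_*$ groups of $m$ rows. Each group has its own independent mean, drawn from the same sphere, plus standard Gaussian noise. Permute all $p$ rows uniformly at random. Under $H_1$ the result is $W=\Theta+\Xi$, where $\Xi$ is standard Gaussian and independent of $\Theta$.

The matrix $\Theta$ has $K_*+1$ non-zero groups of rows. They occupy uniformly random disjoint sets and have i.i.d. means. Given $\Theta$ and $W$, the planted group is therefore uniform among them. By concentration on the sphere, with probability $1-o(1)$,
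$$\max_{j,l}\Theta_{jl}^2\le k/J,\quad\text{and distinct rows of $\Theta$ are at squared distance at least }\mu^2k.\tag{A.13}$$

*Step 3: a regression sample.* Draw $U_t$ uniform and $Y_t\sim N(0,\sigma^2)$, all independent. Let $I_l=[(l-1)/J,l/J)$, $\psi_l(u)=\psi(Ju-l+1)$ and $\gamma^2=J/(4n\sigma^2)$. Let $y_l$ be the vector with entries $\gamma Y_t\psi_l(U_t)$, over those $t$ with $U_t\in I_l$. By (A.12) and Bernstein's inequality, $\max_l\|y_l\|\le1$ with probability $1-o(1)$. If this fails, accept $H_0$.

Otherwise, let $W_l$ be the $l$-th column of $W$ and let $\Xi_l'$ be a new standard Gaussian matrix. Take the covariate vectors in $I_l$ to be the rows of
$$y_lW_l^\top+(\mathbf I-y_ly_l^\top)^{1/2}\,\Xi_l'.$$
Given $\Theta$ and all the $(U_t,Y_t)$, this matrix equals $y_l\Theta_l^\top$ plus standard Gaussian noise, independently over $l$. Up to total variation $o(1)$, the observations are thus i.i.d. given $\Theta$, with
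$$\mathbf X_t=\gamma Y_t\psi_l(U_t)\Theta_l+N(0,\mathbf I)\qquad\text{when }U_t\in I_l.$$

Put $\omega_l=\sigma^2\gamma^2\|\Theta_l\|^2$. Gaussian conditioning shows that (1.1) holds with
$$\boldsymbol\beta_0(u)=\sigma^2\gamma\,\Theta_l\,\frac{\psi_l(u)}{1+\omega_l\psi_l(u)^2},\qquad u\in I_l.\tag{A.14}$$
The error is conditionally centred Gaussian with variance at most $\sigma^2$. Given $U_t\in I_l$, the vector $\mathbf X_t$ is centred Gaussian with covariance between $\mathbf I$ and $(1+\omega_l)\mathbf I$.

On (A.13), we have $(\sigma^2\gamma\Theta_{jl})^2\le\sigma^2k/(4n)\le\rho_n/\ell$. So the amplitudes in (A.14) are $o(J^{-s})$, and $\omega_l\le p\rho_n/(\ell\sigma^2)\le1$ by (A.12). The shapes $\psi/(1+\omega\psi^2)$, $0\le\omega\le1$, have uniformly bounded derivatives. The distribution therefore belongs to $\mathcal M(K)$. Its separation satisfies
$$\delta^2\ge c\,\sigma^4\gamma^2\mu^2k/J\ge c\rho_n/\ell^3.\tag{A.15}$$

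When $p\le n/J_0$, this step can be replaced by one that produces the standard design. Draw $(U_t,\mathbf X_t)$ from that design, and let $\mathbb Z_l$ have rows $\psi_l(U_t)\mathbf X_t^\top$ for $U_t\in I_l$. With probability $1-o(1)$, $\max_l\|\mathbb Z_l\|_{\rm op}^2\le Cn/J$. For $\gamma'=c\sigma\sqrt{J/n}$ and new standard Gaussian vectors $\zeta_l$, take the responses in $I_l$ to be
$$\gamma'\mathbb Z_lW_l+(\sigma^2\mathbf I-\gamma'^2\mathbb Z_l\mathbb Z_l^\top)^{1/2}\zeta_l.$$
This gives the standard design with $\boldsymbol\beta_0=\gamma'\Theta_l\psi_l$ on $I_l$. The amplitude bound and (A.15) continue to hold.

*Step 4: a test from an accurate partition.* Suppose that, for infinitely many $n$, a polynomial-time procedure returns at most $K$ clusters and has expected purity at least $0.99$ on all the distributions constructed above for which (A.13) holds.

For each estimated cluster, let $S'$ be the set of its members that came from rows of $A$. Reject $H_0$ if some $S'$ has $|S'|\ge\ell^2/2$ and there are $k$ columns on which at least $3/4$ of the entries of $A$ in the rows $S'$ equal one. This can be checked by sorting column sums.

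Under $H_0$, Hoeffding's inequality and a union bound over all submatrices bound the rejection probability by
$$\sum_{x\ge\ell^2/2}n^{x+k}e^{-xk/8}=o(1).$$

Under $H_1$, call an index *bad* if its estimated cluster has fewer than $\ell^2$ members, or if fewer than $3/4$ of those members belong to its true cluster. By (A.12), small estimated clusters contain at most $p/\ell$ indices in total. Now consider an estimated cluster in which a fraction $e$ of the members lie outside the most frequent true cluster. The second condition makes at most a fraction $4e$ of its members bad. The total number of bad indices is therefore at most
$$p/\ell+4p(1-\mathsf{Purity}).$$

The planted group is uniform among $K_*+1$ groups that together contain at least $p/2$ indices. Its expected fraction of bad indices is thus at most $0.08+o(1)$. With probability at least $0.9$, it contains an index that is not bad. The corresponding set $S'$ has at least $3\ell^2/4$ members, and at least $3/4$ of them lie in $S$. The planted columns $T$ then make the test reject.

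The two error probabilities sum to at most $0.1+o(1)$, contradicting Assumption 4. In view of (A.15), this proves (ii).

*Step 5: an accurate partition from an accurate estimator.* Suppose that a polynomial-time estimator has maximal risk at most $\rho_n/\ell^5$ for infinitely many $n$. Evaluate it at $n$ new uniform points and apply $\mathsf{Round}$ to the resulting $p\times n$ matrix.

On the distributions constructed above, squared differences of coefficient functions are bounded by $4\rho_n/\ell$. By (A.15) and Hoeffding's inequality, distinct rows of the true evaluation matrix are at squared distance at least $n\rho_n/\ell^4$ with probability $1-o(1)$. Now (2.1) and the argument for (A.11) give
$$\mathsf E(1-\mathsf{Purity})\le C/\ell+o(1).$$
Step 4 excludes this. The maximal risk therefore exceeds $\rho_n/\ell^5\ge r_n^*/(2\ell^5)$ for all large $n$, which proves (i). □
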